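# Multi-Armed Bandit with Normalized Persistent Reward: The Waiting Cost of Rental Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Rental Pricing Problem of Agostini (2020), a pull advertises a room at one of $K$ fees. The room stays vacant for a while and is then leased without interruption. The reward is the rent collected divided by the total time, so it is known only when the lease ends, up to $T_{\max}$ rounds later. We ask how much regret this wait must cause. Let $N$ be the horizon and $M=\min\{N,T_{\max}\}$. If the fees lie in $[0,1]$ and every arm has mean vacancy at most a known integer $D$, with $1\le D<M$, we prove that the minimax regret is

$$D\,\frac{\ln K\,\ln(M/D)}{\ln(KM/D)}+O\!\left(D+\sqrt{KN}\,\ln^{3/2}N\right).$$

The first term is asymptotically exact when $K$ and $M/D$ grow and $D\ge\sqrt{KN}\ln^{3/2}N$. The upper bound is attained by an explicit policy that observes only payments. The lower bound holds even if the learner is told which payment is the last. Thompson Sampling with the exact posterior attains the same bound in Bayesian regret, for every prior on this class.

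## 1 Introduction

A decision whose reward is collected over time often has to be repeated long before it can be judged. A company that rents rooms is an example. It publishes announcements every day, while the leases produced by its earlier announcements may run for years.

Agostini (2020) models such situations as a Multi-Armed Bandit with Persistent Reward (MAB-PR). For rentals he introduces the *normalized pull reward*: the rent collected, divided by the time from the announcement to the end of the lease. He proposes policies for this objective and tests them on real contracts, but his regret bounds concern only the unnormalized sum of payments.

The normalized reward involves two waits. The vacancy is what reduces the reward. The lease, which can be much longer, is what hides it. **Which of the two does the learner pay for, and how much?**

We show that the learner pays for the vacancy, multiplied by the factor

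$$W=\left(\frac1{\ln K}+\frac1{\ln(M/D)}\right)^{-1}.$$

Under the assumptions stated in the abstract, the minimax regret is $DW$ up to $O(D)$ and a statistical term $\tilde O(\sqrt{KN})$. Since $W\le\ln K$, the waiting cost stays bounded as leases get longer. This is specific to the objective. If the expected rent is divided by the expected time instead, and $M\ge4D$, every policy has worst-case regret $\Omega(M)$.

### 1.1 Paper Structure

- Section 2 describes the difficulty and reviews earlier work.
- Section 3 defines the problem and states the main theorem.
- Section 4 presents a frequentist and a Bayesian policy with their guarantees.
- Section 5 proves the lower bounds.
- Section 6 discusses scope and open questions.

## 2 Preliminaries

### 2.1 The Cost of Waiting

The following informal example shows where the two logarithms come from. Let all fees be $1$ and all vacancies be $D$, and let the leases of arm $j$ always end after $l_j$ rounds. Arm $j$ is worth $1-D/l_j$, and the learner only sees which leases are still running.

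At round $t$, two arms with running leases differ by at most $D/t$. Summing over $t$ suggests a cost of at most $D\ln(M/D)$. Alternatively, let the learner spread its pulls evenly over these arms. When a fraction $x$ of them end at round $t$, it has made at most $xt$ pulls on them, each losing at most $D/t$. This suggests a cost of at most $D\ln K$.

The true cost is smaller than both. The main difficulty is to attain it when fees differ and leases are random, so that the competing arms are no longer tied.

### 2.2 Related works

Romano et al. (2022) develop MAB-PR for the sum of the payments, with additive regret terms of order $T_{\max}$ per arm.

One can also regard the normalized reward as a report that arrives when the lease ends. Delayed feedback was studied by Joulani et al. (2013), and reward-dependent delays by Lancewicki et al. (2021). The latter pay for a high quantile of the delay, and Schlisselberg et al. (2026) give a version that pays for its mean. In our problem both quantities measure the lease and can be of order $T_{\max}$. Schlisselberg et al. (2025) obtain better bounds when the payoff is proportional to the delay, which is not the case here.

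The closest work is Han (2026). His upper bounds include a gap-weighted sum of delays, which is $O(KD)$ on our problem with unit fees. His Theorem 7 considers $K=2^m$ deterministic arms whose gap times delay equals $D$, with horizon $DK$. It proves the lower bound $D\ln K/(4\ln2)$, so the need for a factor $\ln K$ with late reports is due to him. Our lower bound refines this multiscale construction. For $M=DK$ it gives $\frac12D\ln K-2D$, and our upper bound shows that the constant $\frac12$ is optimal for rentals. Han's learner knows neither $D$ nor which pull caused a report, so we do not settle the upper bound that he leaves open.

Thompson Sampling has been analyzed under reward-independent delays by Wu and Wager (2022), and under Gaussian progressive feedback by Zhang et al. (2026).

We borrow several techniques. Elimination is from Even-Dar et al. (2006), and optimistic completion of missing rewards is from Lancewicki et al. (2021). Our allocation rule combines the online primal–dual method (Buchbinder and Naor, 2009) with weights similar to the inverse-gap weights of Abe and Long (1999). The Bayesian regret decomposition is that of Russo and Van Roy (2014). Bubeck and Sellke (2019) control posterior probabilities through Doob's maximal inequality, and our inequality (9) is a finite-horizon counterpart for running averages.

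## 3 Problem Formulation

### 3.1 The Rental Pricing Problem

There are $K\ge2$ arms and $N\ge\max\{K,4\}$ rounds. Arm $j$ has a known fee $R_j\in[0,1]$ and an unknown distribution $P_j$ on integer pairs $0\le d<l\le T_{\max}$. We write $\mathbb E_j$ for expectation under $P_j$.

Pulling arm $j$ at round $\tau$ draws $(d,l)$ from $P_j$, independently of the past. It opens a *bucket* with *bins*

$$Z_m=\mathbb 1\{d<m\le l\},\qquad m=1,\dots,T_{\max}.$$

The *delay* $d$ is the vacancy, and the *true length* $l$ marks the end of the lease. Bin $m$ is observed at the end of round $\tau+m-1$, together with the pull it belongs to.

In the *myopic* configuration nothing else is observed. In the *farsighted* configuration the learner is also told, on seeing bin $l$, that it is the last positive one.

**Definition 1 (Normalized Pull Reward).** *The reward of a pull of arm $j$ is $R_j(1-d/l)$. Its mean is $\eta_j$. We set $\eta^*=\max_j\eta_j$ and $\Delta_j=\eta^*-\eta_j$.*

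**Definition 2 (Bounded Mean Vacancy).** *Let $M=\min\{N,T_{\max}\}$ and let $D$ be an integer with $1\le D<M$. The class $\mathcal E_D$ consists of the instances with $\mathbb E_j[d]\le D$ for every arm $j$.*

The original model assumes $d\le d_{\max}$. It is contained in $\mathcal E_D$ for $D=d_{\max}$, and the instances used in Theorem 4 belong to it. Time is counted in pulls, so $D$ bounds the number of announcements published during an average vacancy.

### 3.2 Performance measures

**Definition 3 (Normalized Regret).** *A policy that pulls $a_1,\dots,a_N$ has regret $\mathfrak R_N=\mathbb E\sum_{t=1}^N\Delta_{a_t}$. The minimax regret $\mathfrak R_N^*$ is the infimum over policies of the supremum of $\mathfrak R_N$ over $\mathcal E_D$. Policies may use the fees, $N$, $T_{\max}$ and $D$.*

For $x,y\ge0$ define

$$h(x,y)=\frac{xy}{x+y}=\min_{0\le\kappa\le1}\left\{(1-\kappa)^2x+\kappa^2y\right\},$$

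with $h(0,0)=0$. The second form shows that $h$ is concave and superadditive, nondecreasing and $1$-Lipschitz in each argument, and at most $\min\{x,y\}$. Set

$$L=\ln(M/D),\qquad W=h(\ln K,L),\qquad q=\lceil L\rceil+2.$$

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, in both configurations,*

$$\max\left\{D(W-2),\;c_0\sqrt{KN}\right\}\le\mathfrak R_N^*\le D(W+11)+24q\sqrt{KN\ln N}.$$

This follows from Theorems 2 and 4 below. As an example, take $T_{\max}=N$, $D=\lceil N^a\rceil$ and $K=\lceil N^b\rceil$, with $b>0$ and $(1+b)/2<a<1$. Then, as $N\to\infty$,

$$\mathfrak R_N^*\sim\frac{b(1-a)}{b+1-a}\,N^a\ln N.$$

## 4 Novel Algorithms

### 4.1 Introduction to the Novel Algorithms

Both analyses rest on two tools: an optimistic reward that can be computed early, and a way to account for the error of that optimism. Let

$$\gamma=\frac q{q-1}\le\frac32,\qquad n=\min\{N,\lfloor\gamma T_{\max}\rfloor\},\qquad L'=\ln(n/D).$$

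We have $L\le L'\le L+\frac12\le q-1$. Hence $h(x,L')\le h(x,L)+\frac12$ and $h(x,L')/(q-1)\le1$, which gives

$$\gamma\big(1+h(x,L')\big)\le h(x,L)+3\qquad\text{for all }x\ge0.\tag{1}$$

**Optimistic rewards.** The *optimistic reward at round $t$* of a bucket of arm $j$ is

$$\tilde Y(t)=R_j\Big(1-\frac dl\,\mathbb 1\{\gamma l<t\}\Big)\in[0,1].$$

Its mean is $\eta_j+f_j(t)$, where

$$f_j(t)=R_j\,\mathbb E_j\Big[\frac dl\,\mathbb 1\{t\le\gamma l\}\Big].$$

Put $b_t=\gamma D/t$ for $t\le n$ and $b_t=0$ for $n<t\le N$.

**Lemma 1.** *On $\mathcal E_D$ we have $0\le f_j(t)\le b_t$. If a bucket was opened at a round $\tau\le t/q$, a myopic learner knows its $\tilde Y(t)$ at the start of round $t$.*

**Proof of Lemma 1.** If $t\le\gamma l$, then $d/l\le\gamma d/t$. If $n<t\le N$, then $t>\gamma T_{\max}\ge\gamma l$. This proves the first claim.

For the second, if the learner has seen the whole bucket, or a one followed by a zero, it knows $(d,l)$. Otherwise $l\ge t-\tau\ge t/\gamma$, so $\tilde Y(t)=R_j$. ∎

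**Capacities.** Let $p_{D+1},\dots,p_n\in[0,1]$ be the probabilities assigned to one arm. Starting from a value $c_D\in(0,1]$, define its *capacity* by

$$c_t=c_{t-1}+\delta_t,\qquad\delta_t=\frac{(p_t-c_{t-1})_+}{t}.\tag{2}$$

The capacity is nondecreasing and at most $1$. We use the convention $0/0=0$.

**Lemma 2.** *For every such sequence, every $D<s\le n$, and every arm $j$ of an instance in $\mathcal E_D$,*

$$\text{(a)}\ \sum_{t=D+1}^sp_tf_j(t)\le\gamma D\,c_s,\qquad\text{(b)}\ \sum_{t=D+1}^s\frac{\delta_t}{p_t}\le h\Big(\ln\frac1{c_D},L'\Big).$$

**Proof of Lemma 2.** (a) By (2), $tc_t\ge(t-1)c_{t-1}+p_t$. By induction, $\sum_{D<\tau\le t}p_\tau\le tc_t$. For each pair $(d,l)$ it follows that

$$\frac dl\sum_{D<t\le\min\{s,\gamma l\}}p_t\le\frac dl\,\gamma l\,c_s=\gamma d\,c_s.$$

Integrate over $(d,l)\sim P_j$ and use $R_j\le1$.

(b) Let $x_t=\ln(c_t/c_{t-1})$ and $y_t=\ln(t/(t-1))$. Suppose $\delta_t>0$, so that $p_t=c_{t-1}+t\delta_t$. The inequality $1/\ln(1+z)\le1/z+\frac12$, valid for $z>0$, gives

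$$\frac1{x_t}+\frac1{y_t}\le\Big(\frac{c_{t-1}}{\delta_t}+\frac12\Big)+\Big(t-1+\frac12\Big)=\frac{p_t}{\delta_t}.$$

Thus $\delta_t/p_t\le h(x_t,y_t)$, and this also holds when $\delta_t=0$. Sum over $t$ using superadditivity, with $\sum_tx_t\le\ln(1/c_D)$ and $\sum_ty_t\le L'$. ∎

Part (a) says that optimism costs at most $\gamma D$ per unit of capacity, whenever the leases end. Each policy will be analyzed by reducing the total cost to part (b) for the optimal arm alone.

### 4.2 Frequentist Algorithm

The policy PR-CAP-NP (Persistent Reward - Capacity - Normalized Pull Reward) maintains a set $S$ of active arms.

**Estimation.** Round $t=qi$ is an *exploration round* of the arm $j\equiv i\pmod K$. Let

$$\nu_t=\Big\lfloor\frac t{q^2K}\Big\rfloor,\qquad\varepsilon_t=2q\sqrt{\frac{K\ln N}t}.$$

An arm still active at round $t$ made its first $\nu_t$ exploration pulls by round $qK\nu_t\le t/q$. Its index $u_j(t)$ is the average of $\tilde Y(t)$ over those buckets, or $0$ if $\nu_t=0$. By Lemma 1, the index is observable.

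**Allocation.** For $D<t\le n$ and a threshold $\theta_t$, put $z_j=t(u_j(t)-\theta_t)/(\gamma D)$ for $j\in S$. Choose

$$p_t(j)=\begin{cases}c_{t-1}(j)/(1-z_j)&\text{if }j\in S,\ z_j>0,\\ \text{a value in }[0,c_{t-1}(j)]&\text{if }j\in S,\ z_j=0,\\ 0&\text{otherwise,}\end{cases}\tag{3}$$

with $\theta_t$ such that all $z_j<1$ and $\sum_jp_t(j)=1$.

Such a choice exists. As $\theta_t$ decreases from $\max_{S}u_j(t)$ toward $\max_Su_j(t)-\gamma D/t$, the total mass increases from $0$ to $\infty$. It jumps only where some $z_j=0$, and the second line of (3) fills those jumps.

**Algorithm 1** PR-CAP-NP

```
Require: fees, horizon N, bucket size Tmax, vacancy bound D
1: S ← {1,…,K};  c_D(j) ← 1/K for every arm j
2: for t = 1,…,N do
3:     compute u_j(t) for j ∈ S
4:     remove from S every j with u_j(t) < max_{k∈S} u_k(t) − b_t − 2ε_t
5:     if D < t ≤ n then compute p_t by (3) and update capacities by (2)
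6:     else let p_t be uniform on S
7:     if t is an exploration round of an arm j ∈ S then pull j
8:     else pull an arm drawn from p_t
9: end for
```

#### PR-CAP-NP Theoretical Analysis

**Theorem 2.** *On every instance of $\mathcal E_D$, in myopic configuration, PR-CAP-NP satisfies*

$$\mathfrak R_N\le D(W+11)+24q\sqrt{KN\ln N}.$$

*If $\Delta_{\min}$ is the smallest positive gap, it also satisfies*

$$\mathfrak R_N\le D(W+12)+\frac{864\,q^2K\ln N}{\Delta_{\min}}.$$

**Proof of Theorem 2.** *Step 1: active arms.* Draw the exploration buckets of all arms in advance, so that $u_j(t)$ is always defined. Let $G$ be the event that

$$|u_j(t)-\eta_j-f_j(t)|\le\varepsilon_t\qquad\text{for all }j\text{ and all }t\le N.\tag{4}$$

If $\nu_t=0$, then $\varepsilon_t\ge1$ and the inequality is trivial. Otherwise $\nu_t\ge t/(2q^2K)$, so by Hoeffding's inequality it fails with probability at most $2N^{-4}$. Hence $\mathbb P(G^c)\le2/N^2$, and $G^c$ contributes at most $1\le D$ to the regret.

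From now on we work on $G$ and fix an optimal arm $*$. By (4) and Lemma 1,

$$\eta_j-\varepsilon_t\le u_j(t)\le\eta_j+b_t+\varepsilon_t.$$

Therefore $*$ is never removed, and every arm that survives line 4 at round $t$ has

$$\Delta_j\le2b_t+4\varepsilon_t.\tag{5}$$

*Step 2: the allocation.* Fix $D<t\le n$. In each case of (3),

$$\gamma D\,\delta_t(j)=p_t(j)\,\big(u_j(t)-\theta_t\big).$$

Indeed, $p_t(j)-c_{t-1}(j)=p_t(j)z_j$ in the first case, and both sides vanish in the others. Summing over $j$ gives

$$\langle p_t,u(t)\rangle=\theta_t+\gamma D\sum_j\delta_t(j).$$

The same identity gives $u_*(t)-\theta_t\le\gamma D\,\delta_t(*)/p_t(*)$. There is equality if $u_*(t)>\theta_t$, and otherwise the left side is nonpositive.

By (4), $\Delta_j\le u_*(t)-u_j(t)+f_j(t)+2\varepsilon_t$. Combining these facts,

$$\langle p_t,\Delta\rangle\le\gamma D\,\frac{\delta_t(*)}{p_t(*)}-\gamma D\sum_j\delta_t(j)+\langle p_t,f(t)\rangle+2\varepsilon_t.$$

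Sum over $D<t\le s$, where $s\le n$. The first terms total at most $\gamma D\,h(\ln K,L')$, by Lemma 2(b). The second terms total $-\gamma D\big(\sum_jc_s(j)-1\big)$. The third total at most $\gamma D\sum_jc_s(j)$, by Lemma 2(a). The capacities cancel, and (1) yields

$$\sum_{t=D+1}^s\langle p_t,\Delta\rangle\le D(W+3)+2\sum_{t\le s}\varepsilon_t.\tag{6}$$

*Step 3: all rounds.* Let $g_t$ be the mean of $\Delta_{a_t}$ over the policy's random choice at round $t$, so that $\mathfrak R_N=\mathbb E\sum_tg_t$.

The first $D$ rounds contribute at most $D$. Rounds in $(D,n]$ that use line 8 are covered by (6), since every term on its left is nonnegative. Each remaining round is a multiple of $q$ or exceeds $n$, and for these we use (5). Their terms $2b_t$ total at most

$$2\gamma D\sum_{D<t\le n,\ q\mid t}\frac1t\le2\gamma D\Big(\frac1D+\frac{L'}q\Big)\le6D.$$

Since $\sum_{t\le s}\varepsilon_t\le4q\sqrt{Ks\ln N}$, we obtain for every $s\le N$

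$$\sum_{t\le s}g_t\le D(W+10)+24q\sqrt{Ks\ln N}.\tag{7}$$

Taking $s=N$ and adding the contribution of $G^c$ proves the first bound.

By (5), $g_t=0$ for all $t>s_0$, where

$$s_0=\max\Big\{\frac{6D}{\Delta_{\min}},\ \frac{256q^2K\ln N}{\Delta_{\min}^2}\Big\}.$$

Apply (7) with $s=\min\{N,\lfloor s_0\rfloor\}$ and put $x^2=q^2K\ln N/\Delta_{\min}$. The last term of (7) is at most $\max\{24\sqrt{6D}\,x,\ 384x^2\}\le D+864x^2$. This proves the second bound. ∎

### 4.3 Bayesian Algorithm

Fix the fees and draw the instance from a prior on $\mathcal E_D$. The prior may correlate the arms arbitrarily. Let $J$ be the optimal arm of smallest index, and let $\mathcal F_t$ be the history before round $t$, including all unfinished buckets.

The policy PR-TS-NP is Thompson Sampling with the exact posterior. At round $t$ it pulls arm $j$ with probability

$$p_t(j)=\mathbb P(J=j\mid\mathcal F_t).$$

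It computes no capacities and makes no forced pulls.

#### PR-TS-NP Theoretical Analysis

**Theorem 3.** *For every prior on $\mathcal E_D$, in either configuration, the regret of PR-TS-NP averaged over the prior is at most*

$$D\big(h(H,L)+4\big)+8\sqrt{qKN\ln N}+4,$$

*where $H\le\ln K$ is the entropy of $J$.*

**Proof of Theorem 3.** *Step 1: estimation.* For round $t$ let $\tau=\lceil t/q\rceil$, and let $\nu_j(\tau)$ count the pulls of arm $j$ before round $\tau$. In this proof, $u_j(t)$ is the average of $\tilde Y(t)$ over those pulls, or $0$ if there are none. It is $\mathcal F_t$-measurable by Lemma 1. Put

$$r_j(\tau)=\sqrt{\frac{2\ln N}{\max\{1,\nu_j(\tau)\}}}.$$

Condition on the instance, and apply Hoeffding's inequality with a union bound over arms, sample sizes and rounds. Outside an event of probability at most $2KN^2\cdot N^{-4}\le2/N$, we have $|u_j(t)-\eta_j-f_j(t)|\le r_j(\tau)$ for all $j$ and $t$. On the exceptional event the left side is at most $1$.

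Given $\mathcal F_t$, both $J$ and $a_t$ have law $p_t$, and $a_t$ is independent of the instance. So $\mathbb E\,u_J(t)=\mathbb E\,u_{a_t}(t)$ and $\mathbb E\,r_J(\tau)=\mathbb E\,r_{a_t}(\tau)$. Using $f_J(t)\ge0$, we get

$$\mathbb E[\eta_J-\eta_{a_t}]\le2\,\mathbb E\,r_J(\tau)+\frac4N+\mathbb E\langle p_t,f(t)\rangle.\tag{8}$$

The vector $r(\tau)$ is already $\mathcal F_\tau$-measurable, so $\mathbb E\,r_J(\tau)=\mathbb E\,r_{a_\tau}(\tau)$. Each value of $\tau$ occurs for at most $q$ rounds $t$. We also have $q\le N$, and $\sum_{i=0}^{k-1}\max\{1,i\}^{-1/2}\le2\sqrt k$ for every $k$. By Cauchy–Schwarz over the arms,

$$\sum_{t\le N}\mathbb E\,r_J(\lceil t/q\rceil)\le2q\sqrt{2K\lceil N/q\rceil\ln N}\le4\sqrt{qKN\ln N}.$$

*Step 2: waiting.* Define capacities by (2), starting from the prior probabilities $c_D(j)=p_1(j)$. Arms with $p_1(j)=0$ are almost surely never pulled and can be ignored.

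The increment $\delta_t(j)$ is $\mathcal F_t$-measurable and vanishes when $p_t(j)=0$. Therefore

$$\mathbb E\sum_j\delta_t(j)=\mathbb E\,\frac{\delta_t(J)}{p_t(J)}.$$

Sum over $t$, apply Lemma 2(b) to arm $J$ along each trajectory, and use the concavity of $h$:

$$\mathbb E\sum_jc_n(j)\le1+\mathbb E\,h\Big(\ln\frac1{p_1(J)},L'\Big)\le1+h(H,L').\tag{9}$$

Since $f_j(t)=0$ for $t>n$, Lemma 2(a), (9) and (1) give

$$\sum_{t>D}\mathbb E\langle p_t,f(t)\rangle\le D\big(h(H,L)+3\big).$$

Bound the first $D$ rounds by $D$, and sum (8) over the others. ∎

## 5 Lower Bounds

### 5.1 The Rental Pricing Problem

**Theorem 4.** *There is a prior on instances of $\mathcal E_D$ with unit fees and deterministic arms under which every farsighted policy has average regret at least $D(W-2)$. Moreover, $\mathfrak R_N^*\ge c_0\sqrt{KN}$ for an absolute constant $c_0>0$.*

**Proof of Theorem 4.** Let $\rho=\ln K/L$ and $\kappa=\rho/(1+\rho)$. Then

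$$\kappa L=W,\qquad\kappa/\rho=1-\kappa,\qquad K=(M/D)^\rho.$$

Draw an arm $I$ uniformly. Independently, draw i.i.d. variables $\xi_j$ with $\mathbb P(\xi_j>x)=(D/x)^\rho$ for $x\ge D$. Every bucket of arm $j$ has delay $D$ and true length $l_j$, where

$$l_I=M,\qquad l_j=\min\{M,\lceil\xi_j\rceil\}\quad\text{for }j\ne I.$$

Arm $I$ is optimal, and $\Delta_j=D/l_j-D/M$.

Fix $D<t\le M$ and reveal $\min\{l_j,t\}$ for every arm. Together with the policy's own randomness, this determines all its observations before round $t$. Let $A_t=\{j:l_j\ge t\}$. By symmetry, $I$ is conditionally uniform on $A_t$.

An arm outside $A_t$ has $D/l_j\ge D/t$. For $j\in A_t$, conditionally on $j\ne I$, all that is known of $\xi_j$ is that $\xi_j>t-1$. In this case $\mathbb E[1/\xi_j]=\kappa/(t-1)$ and $l_j\le\xi_j+1\le\xi_j\,t/(t-1)$. So the conditional mean of $D/l_j$ is at least $\kappa D/t$. Whatever the policy does,

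$$\mathbb E\,\frac D{l_{a_t}}\ge\frac{\kappa D}t\Big(1-\mathbb E\frac1{|A_t|}\Big).$$

The variable $|A_t|-1$ is binomial with parameters $K-1$ and $\pi_t=(D/(t-1))^\rho$. Hence

$$\mathbb E\frac1{|A_t|}=\frac{1-(1-\pi_t)^K}{K\pi_t}\le\Big(\frac{t-1}M\Big)^\rho.$$

Comparison with integrals gives

$$\sum_{t=D+1}^M\frac1t\ge L-1,\qquad\sum_{t=D+1}^M\frac1t\Big(\frac{t-1}M\Big)^\rho\le M^{-\rho}\int_0^Mx^{\rho-1}\,dx=\frac1\rho.$$

The terms $D/M$ total at most $D$, and the other rounds have nonnegative regret. The average regret is therefore at least

$$\kappa D(L-1)-\frac{\kappa D}\rho-D=D(W-2).$$

For the second claim, use unit fees and distributions supported on $(d,l)\in\{(0,1),(1,2)\}$. These are Bernoulli bandits with rewards in $\{1,\frac12\}$. For $N\ge K$, Bernoulli bandits have minimax regret at least a constant times $\sqrt{KN}$, even with immediate feedback (Auer et al., 2002). ∎

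Since $h(H,L)\le W$, this also shows that the waiting term in Theorem 3 is optimal up to $O(D)$ in the worst case over priors.

### 5.2 Neighbouring Problems

Three natural changes each bring back a cost linear in $M$.

**Proposition 1.** *Let $M\ge4D$. In each of the following cases, the worst-case regret is at least $\lfloor M/2\rfloor/24$, even with all delays at most $D$.*

1. *The policy reads a bucket only $T_{\max}$ rounds after opening it, as the myopic baselines of Agostini (2020) do.*
2. *The policy is arbitrary and farsighted, but arm $j$ is valued at $R_j\,\mathbb E_j[l-d]/\mathbb E_j[l]$.*
3. *The policy is arbitrary and farsighted, but positive bins may also equal $\frac12$, and the reward is $R_j\sum_mZ_m/l$.*

**Proof of Proposition 1.** Use unit fees and choose one good arm uniformly. In each case we make it better than the others by at least $1/12$. We also ensure that the law of the observations available in rounds $t\le\lfloor M/2\rfloor$ does not depend on which arm is good. Each such round then costs at least $(1-1/K)/12\ge1/24$.

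1. Take $d=D$, with $l=M$ for the good arm and $l=2D$ for the others. The gap is at least $1/4$, and no bucket is read in time.
2. Take $d=D$ and $\pi=2D/M$. With probability $1-\pi$ let $l=2D$. Otherwise let $l=M$ for the good arm and $l=\lfloor M/2\rfloor$ for the others. Put $a=2(1-\pi)\in[1,2]$. The mean length is $(a+2)D$ for the good arm and at most $(a+1)D$ for the others. The gap is at least $1/((a+1)(a+2))\ge1/12$.
3. Take $d=0$ and $l=M$. All positive bins equal $\frac12$, except those of the good arm after position $\lfloor M/2\rfloor$, which equal $1$. The gap is at least $1/4$. ∎

## 6 Conclusions

For rental pricing with a known bound $D$ on the mean vacancy of every arm, the minimax regret is $DW$ up to $O(D)+\tilde O(\sqrt{KN})$. The length of the leases enters $W$ only through a logarithm, and its effect saturates at $\ln K$. A myopic policy matches the farsighted lower bound to this accuracy.

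The upper bounds use little of the rental structure. Suppose a pull of arm $j$ yields $R_j-X$, where the charge $X\in[0,R_j]$ is reported together with its pull after $l\le T_{\max}$ rounds, and $\mathbb E_j[Xl]\le D$. Replacing $R_jd/l$ by $X$ in Lemmas 1 and 2 proves Theorems 2 and 3 for this model as well. It covers, for instance, refunds and defaults that follow a sale.

The constant in front of $D$ matters when many decisions are made during one vacancy. For fixed $D$ and large $N$ the statistical term dominates, and there our bounds are not tight. They contain extra factors of $q$, and the logarithmic bound has $K/\Delta_{\min}$ in place of $\sum_{j:\Delta_j>0}1/\Delta_j$. Removing these losses remains open, as does attaining the same leading constant without a prior and without knowing $D$.
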